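\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lb}{\bar{\mathcal{L}}}
\newcommand{\Ab}{\bar{\mathcal{A}}}
\newcommand{\Db}{\bar{\triangle}}
\newcommand{\Dh}{\hat{\triangle}}
\newcommand{\rL}{\rho_{\mathcal{L}}}
\newcommand{\rA}{\rho_{\mathcal{A}}}

\title{A Short Proof of a Corrected Consensus and Privacy Theorem\\
for Distributed Finite-Horizon LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Ma, Wang, Spurgeon and Chen on differentially private consensus under finite-horizon linear quadratic regulators (LQR). We derive bounded consensus from two one-step inequalities. The proof needs a summable privacy budget, their step-size condition and a nonzero gain sensitivity, but no connectivity. Whenever the spectral inequality used in their proof holds, we recover their error bound with a smaller noise term. The theorem as printed cannot be proved. Counterexamples show that its consensus claims can fail without that inequality, and that the transmitted sequence need not be differentially private for any finite budget. We prove the stated privacy level for each round with a fixed input. The stated total budget holds for the whole sequence if each agent also randomizes its weights once.
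\end{abstract}

\section{Introduction}
Agents that cooperate over a network reveal their control preferences through the states they transmit. Differential privacy \cite{dmns,dr} limits this leakage by means of noise, and the designer must then show that the noise does not destabilize the loop. This is delicate when the noise scale depends on the measured disagreement, because each noise sample influences the size of the next.

Ma, Wang, Spurgeon and Chen \cite{ma} proposed a mechanism of this kind to protect LQR weights. Their main result \cite[Theorem~3]{ma} asserts bounded consensus, an explicit error bound and a finite privacy budget. Its proof expands the noise variance over the entire past, establishes boundedness through a Gronwall-type lemma with memory, and then expands a second recursion. We know of no other proof. The later works \cite{ma2,ma3} apply transition matrices and martingale convergence to Gaussian channel noise on undirected trees, and \cite{ma3} takes summable step sizes as a hypothesis. In those models the noise variance depends on the true states rather than on the previous noisy messages. Averaging under state-dependent noise was studied earlier in \cite{li}.

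In this paper, we avoid the memory altogether. Suitably normalized, the next noise variance is at most the \emph{average} of the present noise variance and the present consensus error. It therefore suffices to follow the larger of the two. Moreover, when the gain sensitivity is nonzero, the assumptions of \cite{ma} already force the step sizes to be summable, so the graph plays no role in boundedness. The Lyapunov function and its one-step estimate come from \cite{ma}, the final monotonicity argument is the deterministic form of that in \cite{rs}, and the privacy calculation is the standard one \cite{dmns,dr}.

We do not obtain \cite[Theorem~3]{ma} verbatim, because it is false as printed. Our statements depart from it in three places, each matched by a counterexample in Section~\ref{sec:ex}.
\begin{enumerate}
\item The rate in the error bound is a lower bound for a certain quadratic form. The smallest \emph{positive} eigenvalue, used in \cite{ma}, need not be one.
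\item If the gain sensitivity is zero, so that no noise is injected, we require this rate to be nonnegative.
\item For the unmodified algorithm, privacy holds round by round with the input fixed. For the entire transmitted sequence we add one randomization step.
\end{enumerate}
The first two changes lose nothing when the spectral inequality invoked in \cite{ma} is valid.

\textbf{Notation:} $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, or the matrix norms they induce. $\|\cdot\|_F$ is the Frobenius norm, $\one$ is the all-ones vector, and $\lambda_0(\cdot)$ is the smallest positive eigenvalue. The law $\mathrm{Lap}(s)$ has density $\mathrm{e}^{-|y|/s}/(2s)$ and variance $2s^2$, and $\mathrm{Lap}(0)$ is the point mass at zero. Time runs over $\mathbb{N}=\{0,1,\ldots\}$.

\section{Problem Formulation}
We use the model of \cite{ma}. There are $N\ge2$ agents with fixed initial states and dynamics
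\begin{equation}\label{eq:sys}
x_i(t+1)=x_i(t)+u_i(t)\in\mathbb{R}^n .
\end{equation}
Their directed graph has adjacency matrix $\mathcal{A}=[a_{ij}]$, where $a_{ij}=1$ if agent $i$ hears agent $j\ne i$ and $a_{ij}=0$ otherwise. The in-degrees are $d_i=\sum_ja_{ij}$, and the Laplacian $\mathcal{L}=\mathrm{diag}\{d_i\}-\mathcal{A}$ satisfies $\mathcal{L}\one=0$. Let $P=\mathbf{I}_N-\frac1N\one\one^\top$, and write $\Ab,\Lb,\bar P$ for the Kronecker products of $\mathcal{A},\mathcal{L},P$ with $\mathbf{I}_n$. With $X(t)$ the stacked state, define
\[
\delta(t)\triangleq\bar PX(t),\qquad V(t)\triangleq\|\delta(t)\|^2 .
\]

Agent $i$ holds weights $Q_i\succeq0$ and $R_i\succ0$ from finite sets $\mathcal{Q}_i$ and $\mathcal{R}_i$. The database is $W=\{(Q_i,R_i)\}_{i=1}^N$.

\begin{definition}
Two databases are adjacent if their normalized pairs $(Q_i,R_i)/\mathrm{tr}(Q_i+R_i)$ differ for at most one $i$.
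\end{definition}

\begin{definition}[\cite{dmns}]\label{def:dp}
A randomized map $\mathcal{M}$ is $\epsilon$-differentially private if
$\mathbb{P}(\mathcal{M}(W)\in\mathcal{S})\le \mathrm{e}^{\epsilon}\,\mathbb{P}(\mathcal{M}(W')\in\mathcal{S})$
for all adjacent $W,W'$ and all measurable $\mathcal{S}$.
\end{definition}

\begin{problem}\label{pro}
Achieve \emph{bounded consensus}, meaning that $\E\|x_i(t)\|^2<\infty$ for all $i,t$ and that $\E V(t)$ has a finite limit, while keeping the transmitted sequence differentially private.
\end{problem}

\section{Main Results}

\subsection{The LQR Consensus Mechanism}
Fix a horizon $T$, a number $\epsilon>0$ and positive sequences $c(t)$ and $p(t)$. Agent $j$ transmits $\hat x_j(t)=x_j(t)+\eta_j(t)$, and agent $i$ applies the first input of the sequence minimizing
\[
\sum_{k=0}^{T-1}\Big(\|u_i(t+k)\|_{R_i}^2+c(t)\sum_ja_{ij}\|x_i(t+k)-\hat x_j(t)\|_{Q_i}^2\Big),
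\]
where $\|y\|_Q^2=y^\top Qy$. Setting the gradient to zero gives
\begin{equation}\label{eq:u}
u_i(t)=c(t)K_{i,t}z_i(t),\quad z_i(t)\triangleq\sum_ja_{ij}(\hat x_j(t)-x_i(t)).
\end{equation}
Here $K_{i,t}$ is the top $n\times n$ block of
\begin{equation}\label{eq:K}
\big(\mathbf{I}_T\otimes R_i+c(t)d_i\,G^\top G\otimes Q_i\big)^{-1}(G^\top\one\otimes Q_i),
\end{equation}
and $G\in\mathbb{R}^{T\times T}$ has ones strictly below the diagonal and zeros elsewhere. The gain depends on the weights only through the normalized pair. It is bounded in $t$, since the inverted matrix dominates $\mathbf{I}_T\otimes R_i$.

The gain sensitivity $\triangle_{i,t}$ is the maximum of $\|K_{i,t}-K'_{i,t}\|_\infty$ over two feasible pairs of agent $i$. The noise scale is
\begin{equation}\label{eq:s}
s_i(t)\triangleq n\,c(t)p(t)\triangle_{i,t}\|z_i(t)\|_\infty/\epsilon .
\end{equation}

\begin{algorithm}
\caption{The mechanism of \cite{ma}, run by each agent $i$}
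\begin{algorithmic}[1]
\STATE Take the pair $(Q_i,R_i)$ from $W$ and set $\eta_i(0)=0$.
\FOR{$t=0,1,2,\ldots$}
\STATE Transmit $\hat x_i(t)=x_i(t)+\eta_i(t)$.
\STATE Compute $x_i(t+1)$ from \eqref{eq:sys} and \eqref{eq:u}.
\STATE Given the past, draw the entries of $\eta_i(t+1)$ from $\mathrm{Lap}(s_i(t))$, independently across entries and agents.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\hat X,\eta,z$ for the stacked vectors and $K_t$ for $\mathrm{diag}\{K_{1,t},\ldots,K_{N,t}\}$.

\subsection{Privacy Analysis}
Round $t$ is a mechanism $\mathcal{M}_t$ with input $(X(t),\hat X(t))$ and output $\hat X(t+1)$.

\begin{assumption}\label{as:p}
$\bar\epsilon\triangleq\sum_{t\ge0}\epsilon/p(t)<\infty$.
\end{assumption}

\begin{theorem}\label{th:dp}
For each fixed input, $\mathcal{M}_t$ is $\epsilon/p(t)$-differentially private. Under Assumption~\ref{as:p}, the sequence of all outputs is $\bar\epsilon$-differentially private, provided that each input is a measurable function of earlier outputs that does not depend on the database.
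\end{theorem}
\begin{proof}
For a fixed input, adjacent databases give the same scales \eqref{eq:s}. The output means differ only for one agent $i$, by the vector $c(t)(K_{i,t}-K'_{i,t})z_i(t)$, whose $\ell_1$-norm is at most $s_i(t)\epsilon/p(t)$. If $s_i(t)=0$, the output laws coincide. Otherwise the triangle inequality bounds the ratio of the Laplace densities by $\mathrm{e}^{\epsilon/p(t)}$.

Under the proviso, these bounds apply to the conditional laws given the earlier outputs. Integrating round by round gives the factor $\mathrm{e}^{\bar\epsilon}$ for events involving finitely many rounds. The monotone class theorem extends this to all events.
\end{proof}

\begin{remark}
The proof of \cite[Theorem~1]{ma} composes the rounds without the proviso. Algorithm~1 does not satisfy it in general, because the unreleased state $x_i(t)$ depends on $(Q_i,R_i)$ even when all messages are fixed. Theorem~\ref{th:both} gives a remedy.
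\end{remark}

\subsection{Consensus Analysis}
As in \cite{ma}, put $\rL=\|\mathcal{L}\|^2$, $\rA=\|\mathcal{A}\|^2$, $\Db=\sup_t\|K_t\|$, $\Dh=\sup_{i,t}\triangle_{i,t}$ and
\[
\kappa_\epsilon\triangleq4n^3N(N-1)\Dh^2/\epsilon^2 .
\]
Let $S_t=\bar PK_t\Lb+(\bar PK_t\Lb)^\top$, and fix any real $\rho$ such that
\begin{equation}\label{eq:rho}
y^\top S_ty\ge\rho\|y\|^2\quad\text{for all } y\in\mathrm{range}(\bar P),\ t\in\mathbb{N}.
\end{equation}
Finally, abbreviate
\[
b_t\triangleq1+c^2(t)\rL\Db^2-c(t)\rho,\qquad
\theta_t\triangleq\kappa_\epsilon c^2(t)p^2(t).
\]

\begin{lemma}\label{lem}
Under Algorithm~1, $X(t)$ and $\eta(t)$ are square integrable. With $v_t=\E V(t)$, $w_t=\frac1N\E\|\eta(t)\|^2$ and $g=N\rA\Db^2$,
\begin{align}
v_{t+1}&\le b_tv_t+g\,c^2(t)\,w_t,\label{eq:v}\\
w_{t+1}&\le\theta_t\,\frac{v_t+w_t}{2}.\label{eq:w}
\end{align}
\end{lemma}
\begin{proof}
Square integrability follows by induction from \eqref{eq:u} and \eqref{eq:s}. Since $\Lb X=\Lb\delta$,
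\begin{align*}
\delta(t+1)&=(\mathbf{I}-c(t)\bar PK_t\Lb)\delta(t)+c(t)\bar PK_t\Ab\eta(t),\\
z(t)&=-\Lb\delta(t)+\Ab\eta(t).
\end{align*}
Given the noise before time $t$, $\delta(t)$ is fixed and $\eta(t)$ has mean zero. In each line, the second moments of the two summands therefore add. The first line and \eqref{eq:rho} give \eqref{eq:v}. In the second line, $\|\mathcal{L}\|_F^2=\sum_id_i(d_i+1)\le N^2(N-1)$ and $\|\mathcal{A}\|_F^2\le N(N-1)$, so
\[
\E\|z(t)\|^2\le N^2(N-1)(v_t+w_t).
\]
This gives \eqref{eq:w}, because by \eqref{eq:s}
\[
w_{t+1}=\frac{2n}{N}\sum_i\E s_i^2(t)\le\frac{\theta_t\,\E\|z(t)\|^2}{2N^2(N-1)} .
\]
\end{proof}

\begin{assumption}\label{as:c}
$C_1\triangleq\sum_{t\ge0}c^2(t)<\infty$, and $\theta_t\le1$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:b}
The number $\rho$ in \eqref{eq:rho} is chosen so that $b_t>0$ for all $t$.
\end{assumption}

Such a choice always exists, for example $\rho=-2\Db\|\mathcal{L}\|$.

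\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:p}--\ref{as:b} hold, and suppose that $\Dh>0$ or $\rho\ge0$. Then Algorithm~1 achieves bounded consensus, and
\begin{align}
\lim_{t\to\infty}\E V(t)\le{}&\frac{\mathrm{e}^{\rL\Db^2C_1-\sum_{t\ge0}c(t)\rho}}{1+c^2(0)\rL\Db^2-c(0)\rho}\,V(1)\nonumber\\
&+N\rA\kappa_\epsilon\Db^2\tilde C_2C_3\bar V,\label{eq:sigma}
\end{align}
where $\bar V=\sup_t\E V(t)$, $C_3=\sup_t\prod_{j\ge t}b_j$ and
\[
\tilde C_2=\sum_{t\ge1}c^2(t)c^2(t-1)p^2(t-1).
\]
The last term of \eqref{eq:sigma} is finite, and is read as zero if $\Dh=0$.
\end{theorem}
\begin{proof}
Let $\Dh>0$. Then $\theta_t\le1$ means $c(t)\le\kappa_\epsilon^{-1/2}/p(t)$, so $c(t)$ and $|b_t-1|$ are summable. By Lemma~\ref{lem}, $m_t=\max\{v_t,w_t\}$ satisfies
\begin{equation}\label{eq:m}
m_{t+1}\le\big(1+|b_t-1|+g\,c^2(t)\big)m_t .
\end{equation}
The product of these factors converges, so $\bar V<\infty$. Starting from $w_0=0$, induction in \eqref{eq:w} gives $w_{t+1}\le\theta_t\bar V\le\bar V$.

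The tail products $\pi_t=\prod_{j\ge t}b_j$ tend to $1$, so $C_3<\infty$. Multiplying \eqref{eq:v} by $\pi_{t+1}$ gives, for $t\ge1$,
\[
\pi_{t+1}v_{t+1}\le\pi_tv_t+e_t,\qquad e_t\triangleq gC_3\bar Vc^2(t)\theta_{t-1},
\]
where $\sum_{t\ge1}e_t\le gC_3\bar VC_1$. Hence $\pi_tv_t+\sum_{k\ge t}e_k$ is nonnegative and nonincreasing. Its limit is also the limit of $v_t$, and is at most $\pi_1v_1+\sum_{k\ge1}e_k$. This yields \eqref{eq:sigma}, because $V(1)=v_1$ is deterministic and
\begin{equation}\label{eq:pi}
\pi_1=\pi_0/b_0\le \mathrm{e}^{\sum_{t\ge0}(b_t-1)}/b_0 .
\end{equation}

If $\Dh=0$ and $\rho\ge0$, there is no noise and $v_{t+1}\le b_tv_t$. Then $v_t\exp(-\rL\Db^2\sum_{k<t}c^2(k))$ is nonincreasing, so $v_t$ converges. The estimate $b_t\le\mathrm{e}^{b_t-1}$ bounds the limit as in \eqref{eq:pi}.
\end{proof}

\begin{remark}[Recovering the bound of \cite{ma}]\label{rem:cmp}
The bound $\sigma$ of \cite[Theorem~3]{ma} is the right-hand side of \eqref{eq:sigma} with $\rho$, $N$ and $\tilde C_2$ replaced by $\rho_\lambda\triangleq\inf_t\lambda_0(S_t)$, $2(N-1)$ and
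\[
C_2\triangleq\sum_{t\ge1}t\,c^2(t)c^2(t-1)p^2(t-1),
\]
and with arbitrary upper bounds in place of the suprema $\bar V$ and $C_3$. The hypotheses there are Assumptions~\ref{as:p} and \ref{as:c}, positivity of $b_t$ for $\rho=\rho_\lambda$, a directed spanning tree, and $C_2<\infty$. The proof there also invokes \eqref{eq:rho} with $\rho=\rho_\lambda$. Since $S_t=\bar PS_t\bar P$, this is legitimate if each $S_t$ is positive definite on $\mathrm{range}(\bar P)$.

Whenever \eqref{eq:rho} holds for $\rho_\lambda$, Theorem~\ref{th:main} applies with $\rho=\rho_\lambda\ge0$. It gives $\lim_t\E V(t)\le\sigma$, because $N\le2(N-1)$ and $\tilde C_2\le C_2$. Neither the spanning tree nor $C_2<\infty$ is used.
\end{remark}

It remains to protect the whole transmitted sequence. We use randomized response \cite{warner,kbr}. Let $r_i$ be the number of distinct normalized pairs of agent $i$, and replace Step~1 by the following.

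\emph{Step 1$'$:} Independently of the other agents, keep the true normalized pair with probability $\mathrm{e}^{\bar\epsilon}/(\mathrm{e}^{\bar\epsilon}+r_i-1)$, and otherwise adopt one of the remaining ones uniformly. Set $\eta_i(0)=0$.

\begin{theorem}\label{th:both}
Let Assumptions~\ref{as:p} and \ref{as:c} hold and let $\Dh>0$. Then Algorithm~1 with Step~1$'$ solves Problem~\ref{pro} with budget $\sum_{t\ge0}\epsilon/p(t)$. Conditionally on the adopted pairs, \eqref{eq:sigma} holds with the constants of those pairs and any $\rho$ as in Assumption~\ref{as:b}.
\end{theorem}
\begin{proof}
Passing to an adjacent database changes the probability of each outcome of Step~1$'$ by a factor of at most $\mathrm{e}^{\bar\epsilon}$. Given the outcome, the law of the messages does not depend on $W$, and Theorem~\ref{th:main} applies. Summing over the finitely many outcomes proves both privacy and bounded consensus.
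\end{proof}

\begin{remark}
This is a change of algorithm, and its privacy comes from Step~1$'$ rather than from the Laplace noise. The price is that agent $i$ optimizes a cost other than its own with probability at most $(r_i-1)\mathrm{e}^{-\bar\epsilon}$.
\end{remark}

\section{Numerical Examples}\label{sec:ex}
The following examples satisfy all hypotheses of \cite[Theorem~3]{ma}, as listed in Remark~\ref{rem:cmp}. They are not needed for the proofs above. Throughout, $\epsilon=1$, $h>0$ is sufficiently small, and $T=2$, so that \eqref{eq:K} gives $K_{i,t}=(R_i+c(t)d_iQ_i)^{-1}Q_i$.

\subsection{The Rate $\rho_\lambda$ Can Give a False Bound}\label{ex:path}
Take the directed path $1\to2\to\cdots\to7$ with $n=1$, $\mathcal{Q}_i=\{1,2\}$, $\mathcal{R}_i=\{1\}$, $c(t)=h4^{-t}$, $p(t)=2^t$ and
\[
X(0)=\delta(0)=[\,4,\ 1,\ -1,\ -1,\ -1,\ -1,\ -1\,]^\top .
\]
Then $\Dh=1$, $\theta_t\le168h^2$, $C_1=O(h^2)$ and $C_2=O(h^4)$. Let every $Q_i=1$, so that $\Db=1$ and $S_t=S/(1+c(t))$ with $S=P\mathcal{L}+\mathcal{L}^\top P$. As $\mathrm{tr}\,S=12$, the number $\lambda=\lambda_0(S)$ exists, and $\rho_\lambda=\lambda/(1+h)$. However,
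\[
\delta(0)^\top S\delta(0)=2\,[\,1\cdot(1-4)+(-1)(-1-1)\,]=-2 .
\]
The mean obeys $\E\delta(t+1)=\big(\mathbf{I}-\frac{c(t)}{1+c(t)}P\mathcal{L}\big)\E\delta(t)$. Since $\sum_{t\ge1}c(t)=h/3$ and $\delta(1)=\delta(0)+O(h)$, it converges to $\delta(1)-\frac h3P\mathcal{L}\delta(0)+O(h^2)$. By Jensen's inequality,
\[
\lim_t\E V(t)\ge V(1)+\tfrac23h+O(h^2)>V(1).
\]
On the other hand, \eqref{eq:m} with $\rho=-2\|\mathcal{L}\|$ gives $v_t\le22\,\mathrm{e}^{O(h)}$ uniformly in $t$, so $\bar V=23$ is admissible. The factors $b_t$ formed with $\rho_\lambda$ lie in $(0,1)$, so $C_3=2$ is admissible. With these values the bound of \cite{ma} is
\[
\sigma=(1-\lambda h/3)\,V(1)+O(h^2)<V(1).
\]

\subsection{Zero Sensitivity Can Allow Divergence}
Let two agents in $\mathbb{R}^2$ hear each other. Their feasible sets are singletons, so $\Dh=\theta_t=0$. Take
\[
Q_1=\begin{bmatrix}1&4\\4&18\end{bmatrix},\qquad
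R_1=\begin{bmatrix}1&4\\4&17\end{bmatrix},
\]
and obtain $Q_2,R_2$ by exchanging the two coordinates. Let $p(t)=(t+1)^2$. Let $c(t)=h/(t+1)$ for even $t$ and $c(t)=h4^{-t}$ for odd $t$. Then $C_1,C_2<\infty$ and $c(t)\rho_\lambda<1$, but $\sum_tc(t)=\infty$. We have
\[
K_{1,t}=\begin{bmatrix}1&-4\\0&2\end{bmatrix}+O(c(t)),
\]
and by the exchange symmetry
\[
(K_{1,t}+K_{2,t})\one=(\one^\top K_{1,t}\one)\one=(-1+O(c(t)))\one .
\]
If $x_1(0)-x_2(0)=\one$, step $t$ therefore multiplies the difference $x_1-x_2$ by a scalar of at least $1+c(t)/2$. Hence $V(t)\to\infty$.

\subsection{Algorithm 1 Need Not Be Differentially Private}
Return to the path of Section~\ref{ex:path}, and compare the adjacent databases with $Q_2=q\in\{1,2\}$. Agent~1 has $z_1\equiv0$ and always transmits $4$. The trajectory of agent~2 is thus deterministic, with $z_2(1)=3/(1+hq)$. Its message $\hat x_2(2)$ is a Laplace variable with some mean $\mu_q$ and scale
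\[
\beta_q=\frac{3c(1)p(1)\triangle_{2,1}}{1+hq},\qquad \beta_1>\beta_2>0 .
\]
For large $y$,
\[
\frac{\mathbb{P}_{q=1}(\hat x_2(2)>y)}{\mathbb{P}_{q=2}(\hat x_2(2)>y)}
=\exp\Big(\frac{y-\mu_2}{\beta_2}-\frac{y-\mu_1}{\beta_1}\Big),
\]
which is unbounded as $y\to\infty$. This single message violates Definition~\ref{def:dp} for every finite budget. The underlying phenomenon, that a data-dependent noise scale itself leaks information, is known from \cite{nrs}.

\section{Conclusion}
With a summable budget, the step-size condition and nonzero gain sensitivity, bounded consensus for the mechanism of \cite{ma} follows on any directed graph from \eqref{eq:v} and \eqref{eq:w}. The same two inequalities give the error bound of \cite{ma} whenever its spectral inequality holds. The Laplace noise protects each round with a fixed input, and an initial randomized response protects the whole sequence. We leave open what approximate differential privacy the unmodified algorithm provides.

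\end{document}
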